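# Typical Compressible Strings Are Fragile: The Single-Bit Sensitivity of LZ78

Claude

*Autonomous unpublished manuscript*

**Abstract.** The response of Lempel–Ziv 78 (LZ78) complexity to a single edit has been studied for uniformly random strings, which are incompressible, and for specially constructed worst cases. Here we determine it for typical compressible strings. Draw a string uniformly from those of length $n$ with LZ78 complexity $K\approx\alpha n$, for any $0<\alpha<1$. We prove that flipping, inserting or deleting one bit at any prescribed position among the first $n^{1-\theta}$ raises the complexity, with high probability, by
$$(\kappa+o(1))\frac{K}{\ln\ln n},\qquad \kappa=\ln(2\ln2)=0.3266\ldots$$
The constant is the same at every such level, and no choice of $n^{1-\theta}$ edits does asymptotically more harm. It follows that the mean single-bit sensitivity of LZ78 under uniform complexity weighting is $n^{1-o(1)}$, against $O(\sqrt n\log n)$ under uniform string weighting. This establishes, in asymptotic form, a gap recently observed by rare-event sampling.

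## I. Introduction

Let $K(x)$ be the LZ78 complexity [1] of a binary string $x$ of length $n$, and let $x'$ differ from $x$ by one edit. We ask how far $K(x')$ is from $K(x)$.

Two kinds of answer are known. If $x$ is uniformly random, its complexity is tightly concentrated [2], [3], so an edit changes little. Such a string is incompressible, however. At the other extreme, Lagarde and Perifel [4] constructed a "one-bit catastrophe": strings with $K(x)=O(n/\log n)$ for which $K(0x)=\Omega(n)$. Later work gives worst-case bounds for LZ78 and many other compressors [5]–[7]. These results leave open what happens to an ordinary compressible string.

Erturk, Sharkey, Martin, Dingle and Louis [8] proposed a way to make that question precise. Under their *uniform complexity weighting* (UCW), one picks a complexity level uniformly and then a string uniformly within it. At $n=200$ they measured a mean single-bit sensitivity for LZ78 of 36 under UCW, against 3.0 under *uniform string weighting* (USW). They identified analytical results for UCW as a main direction for future work.

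Here we give such a result. Almost every compressible string, in the sense of UCW, comes within a factor $\log\log n$ of a one-bit catastrophe, and almost none suffers a full one.

### Original Contributions

- We prove a sharp law for the cost of one early edit to a uniformly random string of given LZ78 complexity. It covers the classical operation of prepending a bit.
- We show that, for almost every such string, one early edit is asymptotically as harmful as the worst set of $n^{1-\theta}$ edits.
- We deduce that the UCW sensitivity of LZ78 is $n^{1-o(1)}$ but $o(n)$.
- We develop a method for analyzing individual complexity levels, by comparing them with random binary search trees.

## II. Complexity Measures

We write $\log$ for $\log_2$ and $\varnothing$ for the empty word. The word $w^{(g)}$ is $w$ without its last $g$ letters, and $w^{(1)}$ is the *parent* of $w$. A *dictionary* $D$ is a finite prefix-closed set of binary words, viewed as a tree. Its *external* words are those outside $D$ whose parent is in $D$. They form a set $\partial D$ of size $|D|+1$.

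The LZ78 parser holds a dictionary $D$ and a *pending word* $s\in D$, initially $\{\varnothing\}$ and $\varnothing$. On reading a letter $b$, it replaces $s$ by $sb$ if $sb\in D$. Otherwise it adds the *phrase* $sb$ to $D$ and resets $s$ to $\varnothing$. Let $m(x)$ be the number of phrases, counting a nonempty final pending word as one. As in [8],
$$K(x)=m(x)\log m(x).$$
The number of phrases is at most $(1+o(1))n/\log n$ [9].

The *single-bit sensitivity* is the mean of $|K(x')-K(x)|$ when a uniformly chosen bit of $x$ is flipped. We denote it by $S_{\rm USW}(n)$ or $S_{\rm UCW}(n)$, according to the law of $x$.

## III. Methods

### A. Complexity Levels as Random Trees

Fix $0<\gamma<1/4$. We consider levels $m=m(n)$ with
$$(1+\gamma)\,m\log m\le n\le m(\log m)^{1/\gamma}.\tag{1}$$
Put $c=m-1$ and $L=\log c$. A string with $m$ phrases has a unique form $x=w_1\cdots w_cz$, where
$$T_t=\{\varnothing,w_1,\dots,w_t\},\qquad w_{t+1}\in\partial T_t,$$
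and $z$ is a nonempty word of $T^+=T\cup\partial T$, with $T=T_c$. We call the words of $T^+$ *nodes*. The *size* $\sigma(v)$ of a word $v$ is the number of words of $T$ with prefix $v$.

Let $\mathbb P$ be the uniform law on all outcomes $(w_1,\dots,w_c,z)$, with no constraint on length. The uniform law on our complexity level is
$$\mathbb Q=\mathbb P(\,\cdot\mid |x|=n).$$
"With high probability" (w.h.p.) always means with $\mathbb Q$-probability tending to one. We use three standard facts.

1. Under $\mathbb P$, each $w_{t+1}$ is uniform on the $t+2$ words of $\partial T_t$. Thus $T$ is a random binary search tree, and a given tree has probability $\prod_{v\in T}1/\sigma(v)$ [10]. This process is also the LZ78 source of Sagan, Dembo, Ho and Weissman [11] with a uniform prior.
2. Under $\mathbb Q$, given $T$, all admissible orders of the phrases are equally likely, as in Seroussi's universal types [12]. By the hook formula for forests, given $T$ and $w_1,\dots,w_t$, the next phrase is $w\in\partial T_t$ with probability $\sigma(w)/(c-t)$.
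3. Attach an independent fair bit $\xi_u$ to every word $u$. In every node, add $\xi_u$ modulo 2 to the letter that follows the prefix $u$. This *relabeling* preserves $\mathbb Q$, lengths and sizes.

### B. Following the Edited String

Following [4], we align the parsing of $x'$ with that of $x$. We call $w_1,\dots,w_c,z$ *blocks*, assign each edit to a block, and from now on reserve "phrase" for the parsing of $x'$.

Let $D_t$ and $s_t$ be the dictionary and pending word after block $t$, and let $k_t$ be the number of phrases ending in that block. The parser is *synchronized* at time $t$ if $s_t=\varnothing$. For a prescribed edit, all these quantities are functions of $w_1,\dots,w_t$.

### C. Outline of the Argument

The following heuristic explains the constant. Put $\lambda=2\ln2$ and $\kappa=\ln\lambda$. Suppose the parser enters a block with $r$ pending letters. About a $2^{-r}$ share of its dictionary begins with those letters, so it can follow the block only as far as a node of size about $2^r$. In a random binary search tree, such a node lies about $2\ln 2^r=\lambda r$ letters before the end of the block.

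The pending length is therefore multiplied by $\lambda$ in each block. After about $(\ln L)/\kappa$ blocks it has order $L$. A second phrase then fits into one block, and the cycle restarts. Each cycle costs one extra phrase.

Appendix A establishes the properties of a typical tree. Appendix B shows that the cycle cannot run faster. Appendix C shows that one edit destroys synchronization on a positive fraction of the string. Appendix D shows that the cycle then runs at full speed.

## IV. Results

### A. The Cost of One Edit

**Theorem 1.** *Fix $0<\gamma<1/4$ and $0<\theta<1$. Let $n\to\infty$, let $m$ satisfy (1), and let $x$ be uniform among the strings of length $n$ with $m$ phrases.*

*(a) With high probability, every $x'$ within edit distance $n^{1-\theta}$ of $x$ satisfies*
$$K(x')\le K(x)\left(1+\frac{\kappa+o(1)}{\ln\ln n}\right).$$

*(b) Prescribe any position among the first $n^{1-\theta}$. Obtain $x'$ by flipping or deleting the bit there, or by inserting a prescribed bit before it. Then*
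$$\left(\frac{K(x')}{K(x)}-1\right)\ln\ln n\ \longrightarrow\ \kappa=\ln(2\ln 2)\quad\text{in probability}.$$

Part (a) is proved in Appendix B and part (b) in Appendix D. Since the prescribed position may vary with $n$, part (b) holds uniformly over the allowed positions and levels.

Condition (1) covers every compression ratio $K/n\to\alpha\in(0,1)$. It also covers $m\asymp n/\log^2n$, where the catastrophic strings of [4] lie. Part (a) shows that those strings are atypical of their own level.

### B. USW and UCW Single-Bit Sensitivity

**Corollary 1.** *For LZ78, $S_{\rm UCW}(n)=n^{1-o(1)}$ and $S_{\rm UCW}(n)=o(n)$, whereas $S_{\rm USW}(n)=O(\sqrt n\log n)$.*

*Proof.* Every level satisfying (1) is nonempty by Lemma 1. These levels therefore have UCW probability at least $1-\gamma-o(1)$, and a constant fraction of them have $K\ge n/2$. A random position is among the first $n^{1-\theta}$ with probability about $n^{-\theta}$. Theorem 1(b) gives $S_{\rm UCW}=\Omega(n^{1-\theta}/\ln\ln n)$ for every $\theta>0$.

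On the levels (1), Theorem 1(a) and Lemma 5 show that the change is $o(n)$ w.h.p. The change is always $O(n)$. Letting $\gamma\to0$ gives $S_{\rm UCW}=o(n)$.

Under USW, both $x$ and $x'$ are uniform, and the variance of $m(x)$ is $O(n)$ [3]. Hence $\mathbb E|m(x')-m(x)|=O(\sqrt n)$. ∎

## V. Discussion

The fragility of LZ78 reported in [8] persists at large lengths and is shared by almost every string at the levels (1). Its size is set by the small subtrees of the dictionary, which look the same at all these levels. This is why $\kappa$ does not depend on the compression ratio.

The result has three limitations. First, the lower bound covers only edits in the first $n^{1-\theta}$ positions. We expect that $S_{\rm UCW}(n)$ has order $n/\log\log n$, but proving this requires control of edits at a constant fraction of positions, which we do not have. Second, we do not treat levels outside (1), although these have arbitrarily small UCW weight when $\gamma$ is small. Third, the error terms decay very slowly, so the theorem is not a numerical prediction for $n=200$.

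## Appendix A: The Structure of a Typical String

Constants may depend on $\gamma$, and $c$ is assumed large. We use the Azuma, Hoeffding and bounded-differences inequalities in their standard forms [13], [14]. Put $G=\lfloor\gamma L/50\rfloor$.

**Lemma 1.** *(a) $\mathbb P(|x|=n)\ge\exp(-c^{1-\gamma/2})$. (b) W.h.p., every node has length at most some $H=L^{O(1)}$.*

*Proof.* Let $\ell=|w_1|+\dots+|w_c|$ and $h=\lceil nL^2/c\rceil$, so that $L^3\le h\le L^{O(1)}$. We first show that
$$\mathbb P(|x|=n)\ge c^{-O(h)}\,\mathbb P(\ell\le n-h^2).\tag{2}$$

Take an outcome with $\ell\le n-h^2$, and delete $z$ and the last $h$ of the $w_i$. Let $\Delta$ be $n-1$ minus the current total length, so initially $\Delta\ge h^2$. While $\Delta>h^2/9$, we add one block by one of two moves. We may append an external word. Or we may *stretch* a word $v$ of the current tree, by inserting $v0$ immediately after $v$ and replacing every later block $vu$ by $v0u$. Stretching adds $f(v)=|v|+\sigma(v)$ letters.

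Some move adds between $\min(\Delta/4,c/2)$ and $\Delta/2$ letters. If $f(\varnothing)\le\Delta/2$, stretch the root. Otherwise walk down from the root, always to a child of largest size. Each step at most halves $f$, so the first vertex with $f\le\Delta/2$ will do. If there is none, the walk ends at a leaf of length greater than $\Delta/2-1$. The tree then has a word of length $\lceil\Delta/4\rceil$. This word has an external extension by at most $L+1$ letters, which we append.

After $O(n/c+L)\le h/2$ moves, we have $h^2/18\le\Delta\le h^2/9$. Arrange the remaining blocks, between $h/2$ and $h$ in number, as a subtree rooted at a shortest external word. Their total length is at most $h(L+1+\log h)\le h^2/18$ if the subtree is balanced, and at least $h^2/9$ if it is a path.

Every intermediate total also occurs. Indeed, in a subtree that is not a path, take the deepest level with at least two vertices. Moving a childless vertex of that level below another vertex of that level adds exactly one letter. So we can make the total equal to $\Delta$, and finish with $z=0$. The original outcome is determined by the result, the moves and the deleted data, with $c^{O(h)}$ possibilities. This proves (2).

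Now require the first blocks to list all words of length at most $(1-\gamma)L$ in a fixed admissible order. This has probability $\exp(-O(c^{1-\gamma}L))$. At step $t+1$, the mean length of an external word increases in expectation by $2/(t+3)$. Hence every block has conditional expected length at most
$$(1-\gamma)L+\lambda\gamma L+O(1)\le(1+\gamma/2)L.$$
Since $n\ge(1+\gamma)cL$, Markov's inequality gives $\ell\le n-h^2$ with conditional probability bounded below. With (2), this proves (a).

For (b), suppose that $\ell\le n$ and that $T$ contains a path $v_0,\dots,v_{4h^2}$ from the root. All but $O(L)$ of the $2h^2$ even indices $i<4h^2$ satisfy $\sigma(v_{i+2})>0.95\,\sigma(v_i)$. At the first $h^2$ such indices, exchange the subtree at $v_{i+2}$ with the possibly empty subtree at the sibling of $v_{i+1}$.

Each exchange alters one factor of $\prod\sigma(v)$. The size of $v_{i+1}$ falls from above $0.95\,\sigma(v_i)$ to below $0.05\,\sigma(v_i)$. So each exchange multiplies the probability of the tree by at least 19, and it also reduces $\ell$. To undo the exchanges, it suffices to know the new location of $v_{4h^2}$ and, for each even $i$, one of three alternatives. The trees in question therefore have total probability at most
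$$(c+1)(9/19)^{h^2}\,\mathbb P(\ell\le n-h^2).$$
By (2), this is $o(\mathbb P(|x|=n))$. Take $H=4h^2$. ∎

Call an event *rare* if its $\mathbb P$-probability is at most $\exp(-c^{1-\gamma/3})$. By Lemma 1, w.h.p. none of $c^{O(1)}$ given rare events occurs. In particular, let $Z_t$ be a function of $w_1,\dots,w_t$ with $|Z_t|\le L^{O(1)}$, and let $\mathbb E_t$ denote the average over $w_{t+1}\in\partial T_t$. Azuma's inequality shows that w.h.p.
$$\Big|\sum_{i<t}\big(Z_{i+1}-\mathbb E_iZ_{i+1}\big)\Big|\le c^{1-\gamma/8}\quad\text{for all }t\le c.\tag{3}$$

We also use two counting facts. Exactly $2\sigma(v)$ nodes properly extend $v$. Moreover $\sum_v\sigma(v)\le2n$, so
$$\#\{v:\sigma(v)\ge M\}\le 2n/M.\tag{4}$$

**Lemma 2.** *For $0<\varepsilon\le1/10$ there is $a>0$ such that, w.h.p., for every $1\le g\le G$, all but $O(ce^{-ag})$ nodes $w$ satisfy $|w|\ge g$ and*
$$e^{(1/2-\varepsilon)g}\le\sigma(w^{(g)})\le e^{(1/2+\varepsilon)g}.$$

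*Proof.* We work under $\mathbb P$ and use the following facts about random binary search trees [10], [15]. For $j\le c$, the expected number of subtrees of size $j$ is $2(c+2)/((j+1)(j+2))$. Each is itself a random binary search tree. In a tree of size $j$, the expected sum of $q^{|u|}$ over external words $u$ is $\prod_{i=0}^{j-1}(i+2q)/(i+1)$.

The corresponding sum over internal words is obtained by subtracting 1 and dividing by $2q-1$. For fixed $q>1/2$, both sums are $O(j^{2q-1})$. Hence, for $j\le c$, the expected number of nodes with $\sigma(w^{(g)})=j$ is $O(cj^{2q-3}q^{-g})$. For $j=c+1$ it is $O(c^{2q-1}q^{-g})$.

Put $b=1/2\pm\varepsilon$, $M=e^{bg}$ and $q=1/(2b)$. Sum over $j>M$ for the plus sign, and over $j\le M$ for the minus sign. In both cases we obtain
$$O(cM^{2q-2}q^{-g})=O\big(ce^{g(1-2b+\ln2b)}\big),$$
and the exponent is negative. Fewer than $2^g$ nodes are shorter than $g$.

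For concentration, generate the tree from independent insertion times attached to $c+1$ ordered keys, as in [15]. Subtrees correspond to intervals of keys. Changing one insertion time affects only intervals that contain or adjoin that key, and thus $O(M)$ subtrees of size at most $M$. The number of nodes with $|w|\ge g$ and $\sigma(w^{(g)})\le M$ therefore changes by $O(M^2)$. Since $M\le2^G$, a deviation of $c2^{-G}$ has probability $\exp(-\Omega(c2^{-6G}))$, and is rare. The same holds for the complementary count. ∎

Call a node $w$ *regular* if $|w|\ge2G$ and
$$\sigma(w^{(g)})\le2^{g-G/10}\qquad\text{for all } G/2\le g\le|w|.$$
Taking $g=|w|$ shows that $|w|\ge L+G/10$. Put $r_1=\lceil L+G/100\rceil$. Let $X$ be the set of nodes that are not regular, or that share their last $r_1$ letters with another node. A node that is a proper suffix of another node lies in $X$.

In a concatenation of blocks, an occurrence of a word is *stray* if it does not begin at the first letter of a block. A pair $(u,u')$ of nonempty nodes is *dirty* if some regular node has a stray occurrence in $uu'$.

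**Lemma 3.** *There is $\beta>0$ such that, w.h.p.,*

*(a) $|X|\le c^{1-\beta}$;*

*(b) at most $c^{1-\beta}$ nodes have a stray occurrence in $x$;*

*(c) at most $c^{2-\beta}$ pairs are dirty.*

*Moreover, for each $\rho>0$ there is $C$ such that, with probability at least $1-\rho$,*

*(d) for every $r\ge1$, at most $Cr^2c^22^{-\min(r,L)}$ ordered pairs of nodes, possibly equal, have a common suffix of length $r$.*

*Proof.* By Lemma 2 with $\varepsilon=1/20$, all but $c^{1-\Omega(1)}$ nodes have length at least $2G$ and satisfy $\sigma(w^{(g)})\le2^{0.8g}$ for $G/2\le g\le G$. If such a node is not regular, then $v=w^{(g)}$ has $\sigma(v)>2^{g-G/10}$ for some $g>G$. For given $v$ and $g$, the number of these nodes is at most
$$2^{g-G}\cdot2\cdot2^{0.8G}\le2\sigma(v)2^{-G/10}.$$
Summing over $v$ and $g\le H$ shows that all but $c^{1-\Omega(1)}$ nodes are regular.

Now fix an outcome and relabel it at random. An equality between two letters becomes an equation $\xi_u+\xi_{u'}=\text{constant}$.

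Two distinct nodes acquire a common suffix of length $r$ with probability at most $2^{-r}$. To see this, suppose first that they have equal length and branch apart within their last $r$ letters. Then the suffixes always differ. In every other case, each successive equation contains a new variable from the longer node, or from either node if the lengths agree. Markov's inequality now gives (a) and (d).

For (b) and (c), let $y$ be a concatenation that uses each nonempty node at most $\Delta$ times. Fix a regular $v$, and a window of $|v|$ letters in $y$ that starts strictly inside a block. Matching $v$ to the window gives $|v|$ equations. The $i$th equates the variable of the prefix of $v$ of length $i-1$ with the variable of a word of different length, up to a constant. The equations thus form a graph without loops, covering at least $|v|$ vertices. Their rank is at least $|v|/2\ge G$.

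Let $g\le|v|$ be maximal such that none of the variables of $v^{(1)},\dots,v^{(g)}$ acts on the window. Each of these variables occurs in only one equation, so the rank is also at least $g$.

If $g<|v|$, the window contains one of the at most $2\Delta\sigma(v^{(g+1)})$ letters on which the variable of $v^{(g+1)}$ acts. If $g=|v|$, use $|y|\le2\Delta H\sigma(\varnothing)$. By regularity, in either case there are at most $4\Delta H\,2^{\max(g,G)-G/10}$ windows with this value of $g$. So the expected number of stray occurrences of $v$ is $O(\Delta H^22^{-G/10})$.

Apply this to $y=x$, where $\Delta=2$, and to the concatenation of all ordered pairs, where $\Delta=O(c)$. Sum over $v$ and use Markov's inequality. ∎

## Appendix B: The Upper Bound

**Lemma 4.** *W.h.p., for every $x'$ within edit distance $n^{1-\theta}$ of $x$ and every $t\le c$,*
$$k_1+\dots+k_t\le t+(\kappa+o(1))\,c/\ln L.$$

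*Proof.* Fix $0<\varepsilon\le1/40$, and put $r_0=\lceil(\ln L)^2\rceil$. Call an unedited block $w_i$ *tame* if the following hold.

1. For $r_0\le g\le G$, we have $|w_i|\ge g$ and $\sigma(w_i^{(g)})\ge e^{(1/2-\varepsilon)g}$.
2. Every phrase contained in the block has length at least $G$, and ends at most $r_0$ letters before the end of the block.
3. If $|s_{i-1}|\le G/2$ and $k_i\ge1$, the first phrase ending in the block ends at most $(\lambda+4\varepsilon)\max(|s_{i-1}|,r_0)$ letters before the end of the block.

By Lemma 2, condition 1 fails for $O(ce^{-ar_0})$ blocks. We count the remaining failures using the fact that phrases are distinct.

Given condition 1, a phrase violating condition 2 is shorter than $G$, or is a suffix of a node of size at least $e^{r_0/3}$. By (4), there are at most $2^G+2nHe^{-r_0/3}$ such words. Counting factors by their end node is an idea from [4].

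A phrase violating condition 3 has the form $sv$, where $|s|=r\le G/2$. With $\hat r=\max(r,r_0)$, condition 1 gives
$$\sigma(v)\ge e^{(1/2-\varepsilon)(\lambda+4\varepsilon)\hat r}\ge2^{r}e^{\varepsilon r_0/2}.$$
By (4), there are at most $2ne^{-\varepsilon r_0/2}$ such words for each $r$.

Thus only $cL^{-\omega(1)}$ unedited blocks are not tame, and each has at most $H$ letters. The edited blocks have $O(Hn^{1-\theta})$ letters in total.

Let $\psi(r)$ be the natural logarithm of $r$ after clipping $r$ to $[r_0,G/2]$. Its range has length $\Lambda_0=\ln(G/(2r_0))\sim\ln L$. We claim that each tame block satisfies
$$\Lambda_0(k_i-1)+\psi(|s_i|)-\psi(|s_{i-1}|)\le\ln(\lambda+4\varepsilon).$$
For $k_i=0$ this is immediate, and for $k_i=1$ it follows from condition 3. By condition 2, a tame block contains at most one phrase, so $k_i\le2$. If $k_i=2$, the first phrase ends at least $G$ letters before the end of the block, so $|s_{i-1}|>G/2$ by condition 3. Also $|s_i|\le r_0$ by condition 2. The left side is then zero.

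Sum over $i\le t$. The other blocks contribute $o(c)$. Divide by $\Lambda_0$ and let $\varepsilon\to0$. ∎

The last block adds only $O(H+n^{1-\theta})$ phrases, and $\ln L\sim\ln\ln n$. This proves Theorem 1(a).

**Lemma 5.** *For one prescribed edit at any position, w.h.p. $k_1+\dots+k_t\ge t-c^{1-\gamma/4}$ for every $t\le c$.*

*Proof.* There are fewer than $(d+2)!$ strings with at most $d$ completed phrases. Each arises from at most three prefixes $w_1\cdots w_t$, and each such prefix has $\mathbb P$-probability $1/(t+1)!$. Taking $d=\lfloor t-c^{1-\gamma/4}\rfloor$ shows that a violation is rare. ∎

## Appendix C: Loss of Synchronization

From now on, $x'$ is as in Theorem 1(b). Let
$$Y_t=\#\{i\le t:s_i\ne\varnothing\}.$$

Call a block *plain* if it is unedited and contains at most one phrase. Suppose an unedited block contains two phrases. Then either the second is shorter than $G$, or the first ends at least $G$ letters before the end of the block. The count used for condition 2 above, with $G$ in place of $r_0$, shows that only $c^{1-\Omega(1)}$ blocks are not plain. After decreasing $\beta$, we may assume that there are at most $c^{1-\beta}$ of them, and that at most $c^{1-\beta}$ phrases end in them. This bound follows deterministically from the properties of $T$ in Lemmas 1 and 2.

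Fix $0<\vartheta<\min(\theta,\gamma/30,\beta/2)$, and put
$$t_0=\lfloor c^{1-\vartheta}\rfloor,\qquad t_1=\lfloor Lt_0\rfloor,\qquad t_2=\lfloor c^{1-\vartheta/2}\rfloor.$$
The edit lies in the first $t_0$ blocks.

At most two phrases end in a plain block. If the parser is synchronized at both its ends, the block is itself a phrase. Hence
$$|D_t\,\triangle\,T_t|\le6Y_t+o(t)\qquad(t\ge t_0).\tag{5}$$

The first lemma says that resynchronization is unlikely while the damage is small.

**Lemma 6.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds w.h.p. Whenever $t_0\le t<c$, $s_t\neq\varnothing$ and $Y_t\le\delta t$, at most $\varepsilon t$ choices of $w_{t+1}\in\partial T_t$ give $s_{t+1}=\varnothing$.*

*Proof.* Let $D^*$ consist of the words of $D_t$ that are proper suffixes of nodes, or prefixes of $s_tu$ for a node $u$. This is a dictionary containing $s_t$. While reading a node, the parser tests only words of these two kinds. It therefore behaves identically from $(D_t,s_t)$ and from $(D^*,s_t)$.

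A word of $D^*\cap T_t$ lies in $X$, or is a prefix of $s_t$, or equals $s_tu$ with $u\in X$. The last case uses $s_t\ne\varnothing$, which makes $u$ a proper suffix of a node. By (5) and Lemma 3(a), $|D^*|\le7\delta t$. There are at most $t\,4^{7\delta t+1}$ possible pairs $(D^*,s_t)$.

Fix one such pair. Let $\mathcal C$ be the set of all words that take the parser from this state to an empty pending word. It suffices to prove that
$$\mathbb P(|\mathcal C\cap\partial T_t|>\varepsilon t)\le e^{-a t}$$
for some $a=a(\varepsilon)>0$. For small $\delta$, the union over all pairs is then rare.

For $j\le t$, let $U_j$ be a word of fair bits whose length is a sum of independent Bernoulli variables with means $2/(l+3)$, $j\le l<t$. Put
$$f_j(u)=\frac{t+2}{j+2}\Pr(uU_j\in\mathcal C).$$
Then
$$(j+2)f_j(u)=(j+1)f_{j+1}(u)+f_{j+1}(u0)+f_{j+1}(u1).$$
So $\sum_{u\in\partial T_j}f_j(u)$ is a $\mathbb P$-martingale that ends at $|\mathcal C\cap\partial T_t|$. Started at $j=\lfloor t/M\rfloor$, for a constant $M$, it has increments $O(M)$.

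Along any infinite word, an interval of $h$ consecutive lengths contains $O(h/\log h)$ prefixes in $\mathcal C$, because the phrases between them are distinct. At the starting time, the length of $U_j$ is unimodal with variance about $2\ln M$, and its largest atom is $O(1/\sqrt{\ln M})$. Splitting the integers into intervals of length $h$ gives
$$\Pr(uU_j\in\mathcal C)=O\!\left(\frac h{\log h}\Big(\frac1h+\frac1{\sqrt{\ln M}}\Big)\right).$$
Choose $h$, and then $M$, to make this at most $\varepsilon/3$. The martingale starts below $\varepsilon t/2$, and Azuma's inequality finishes the proof. ∎

**Lemma 7.** *For every $\zeta>0$ there is $\varepsilon>0$ such that, w.h.p., for all $t_0\le t\le t_2$, every set of at most $2\varepsilon t$ words of $\partial T_t$ has total size at most $\zeta(c-t)$.*

*Proof.* Under $\mathbb P$, given $T_t$, the sizes form a uniform composition of $c-t$ into $t+2$ nonnegative parts. Represent it by $t+1$ bars placed uniformly among $c+1$ slots. By symmetry, a fixed set of $j\le2\varepsilon t$ parts may be taken to be the first $j$.

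If their sum exceeds $\zeta(c-t)$, the first $\lfloor\zeta(c-t)\rfloor$ slots contain fewer than $j$ bars. For $\varepsilon\le\zeta/8$, Hoeffding's inequality bounds this probability by $e^{-\Omega(\zeta^2t)}$. For small $\varepsilon$, the union over all sets is rare. ∎

The next lemma shows that the effect of the edit does not stay dormant.

**Lemma 8.** *W.h.p., $s_t\ne\varnothing$ for some $t\in[t_0,t_1]$.*

*Proof.* Suppose $s_{t_0}=\varnothing$. We choose a word $p\in\partial T_{t_0}$, depending only on $w_1,\dots,w_{t_0}$, such that synchronization is lost by the time $p$ appears as a block.

If $D_{t_0}\not\subseteq T_{t_0}$, take $p\in D_{t_0}\cap\partial T_{t_0}$. A synchronized parser is left with $p$ pending after reading it.

Otherwise, compare the numbers of zeros and ones in the two dictionaries. The edit must be a deletion, and $T_{t_0}\setminus D_{t_0}$ must consist of a one-letter leaf $b$. Take $p=b0$. The parsings agree until the first child of $b$ appears, and that block leaves one letter pending.

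It remains to show that $p\in T_{t_1}$ w.h.p. Let $u$ be uniform on $\partial T_{t_0}$. For fixed $\varepsilon>0$, the $\mathbb P$-probability that some set of $\varepsilon t_0$ words of $\partial T_{t_0}$ is disjoint from $T_{t_1}$ is at most
$$2^{t_0+2}\exp\Big(-\varepsilon t_0\sum_{j=t_0}^{t_1-1}\frac1{j+2}\Big).$$
This event is rare, so $u\in T_{t_1}$ w.h.p. We transfer this conclusion from $u$ to $p$ by exchanging their subtrees and compensating for the change in length.

Call $v\in T\setminus T_{t_0}$ a *triplet* if $\sigma(v)=3$ and $v$ is not a prefix of $z$. Its two descendants, in order of appearance, can be placed in six ways. Four of these form a path, and are one letter longer in total than the other two. Group the outcomes into classes that differ only in these placements.

In a class with $N$ triplets, the number $Z$ of paths is $\mathrm{Bin}(N,2/3)$ under $\mathbb P$, and $|x|-Z$ is constant. The expected number of subtrees of size three is about $c/10$, and it is concentrated as in Lemma 2. Hence, w.h.p.,
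$$N\ge c/20,\qquad|Z-2N/3|\le c^{1-\gamma/8}.\tag{6}$$

We may also assume that $|p|,|u|\le H$ and $\sigma(p),\sigma(u)\le c^{2\vartheta}$. For $\sigma(u)$, this follows from Markov's inequality. If $\sigma(p)>c^{2\vartheta}$, fact 2 of Section III-A shows that $p\notin T_{t_1}$ has conditional probability at most $\exp(-t_0c^{2\vartheta-1})=o(1)$.

Exchange the prefixes $p$ and $u$ in all blocks after time $t_0$. This involution fixes the first $t_0$ blocks and maps classes to classes with the same $N$. It changes $|x|$ by an amount that is constant on each class and at most $c^{3\vartheta}$ in absolute value.

Near the range (6), consecutive binomial probabilities have ratio $1+O(c^{-\gamma/8})$. Since $3\vartheta<\gamma/8$, the image class contains at least half as many outcomes of length $n$ as the original class. Therefore
$$\mathbb Q(s_{t_0}=\varnothing,\ p\notin T_{t_1})\le2\,\mathbb Q(u\notin T_{t_1})+o(1)=o(1).\qquad∎$$

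**Lemma 9.** *For every $\rho>0$ there is $\delta>0$ such that, with probability at least $1-\rho-o(1)$, we have $Y_t\ge\delta t/8$ for all $t_2\le t\le c$.*

*Proof.* We first show that $Y_t>\delta t$ at some time in $[t_0,t_2]$, and then that the damage persists. We choose constants in the following order: $A$ large, $\zeta$ small, $\varepsilon\le1/10$ as in Lemma 7, and $\delta\le\varepsilon/13$ small enough for Lemma 6 and for $A\delta<\vartheta/7$.

*Rounds.* Work under $\mathbb Q$, revealing $T$ first and then the blocks in order. Stop at the first $t\ge t_0$ at which $t=t_2$, or $Y_t>\delta t$, or one of our high-probability properties fails. Here we include only the properties of $T$ in Lemmas 1, 2, 3(a) and 3(c), and the conclusions of Lemmas 6 and 7 at time $t$. This is a stopping time.

Whenever $s_t\ne\varnothing$ at a time $t\ge t_0$ with no round in progress, start a *round* consisting of steps $t+1,\dots,t+A$. The round *succeeds* if:

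1. $s_i\neq\varnothing$ at each of its steps $i$;
2. each $w_i$ lies outside $X\cup D_{i-1}$ and has its parent in $D_{i-1}$;
3. no two consecutive blocks of the round form a dirty pair;
4. at least $A/2$ of its blocks have $\sigma(w_i)\ge c/(4i)$.

By Lemma 3(c), at most $c^{1-\beta/2}$ nodes are the first member of more than $c^{1-\beta/2}$ dirty pairs. We avoid these nodes at each step, together with the dirty partners of the previous block of the round. By (5) and Lemma 6, conditions 1–3 then hold if each step from time $i$ avoids a set of at most $\varepsilon i+12\delta i+o(i)\le2\varepsilon i$ external words. By Lemma 7, each step does so with probability at least $1-\zeta$.

The words with $\sigma<c/(4i)$ have total probability at most $1/3$ at step $i$. So a round fails before the stopping time with conditional probability at most $q=A\zeta+e^{-A/18}$.

Let $E_j$ be the event that at most $j/100$ of the first $j$ rounds fail. The probability that some $E_j$ fails is at most $\sum_{j\ge1}2^jq^{j/100}$. Our choice of $A$ and $\zeta$ makes this less than $\rho/2$.

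*Tokens.* The blocks in condition 4 of a successful round become *tokens*. A token is lost when it acquires a child in $T_t$ or enters $D_t$.

A phrase that starts strictly inside a block and ends in that block is a proper suffix of a node, so it is not a token. Hence only the first phrase ending in a block can be a token. At most two tokens are lost per step, and at most $2A$ per round.

In a successful round, no token acquires a child, by condition 2. Consider a step $i$ of this round other than the first, and the first phrase ending in block $i$. By condition 1 and the rule for starting a round, this phrase starts either strictly inside block $i-1$ or before that block. In the first case it is not a regular node, by condition 3. In the second case it is not a node, since $w_{i-1}\notin X$ is not a proper suffix of any node. So a successful round gains at least $A/2-1$ tokens.

Between rounds, each step starts synchronized, and a token $v$ is lost only when a block $vb$ appears. The parser then outputs $v$ and reads $b$. This leaves $b$ pending and starts a new round, unless $b$ is itself a new phrase. The exception can occur at most twice in total.

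On $E_j$, and for $A\ge20$, the number of tokens throughout the wait after round $j$ is therefore at least
$$0.99j(A/2-1)-0.02Aj-j-2\ge jA/4.$$

*Growth.* At time $t$, the two children of each token have total size at least $c/(4t)-1\ge c/(5t)$. On $E_j$, each step of the $j$th wait thus selects a child of a token with probability at least $jA/(20t)$. At most three such selections occur in one wait. Consequently,
$$\mathbb E_{\mathbb Q}\Big[\mathbf 1_{E_j}\sum_{t\text{ in wait }j}\frac1t\Big]\le\frac{60}{jA}.$$
The sum over $j\le c$ is at most $60(1+\ln c)/A$.

Up to any time $t$ before stopping, at most $Y_t\le\delta t$ rounds have started. By partial summation, the steps within rounds contribute at most $A\delta(1+\ln c)$ to $\sum1/t$.

By Lemma 8, w.h.p. the first round starts by time $t_1$, unless we have already stopped. Also $\sum_{t_1\le t<t_2}1/t\ge(\vartheta/3)\ln c$. If the process reaches $t_2$, the waits must therefore contribute at least $(\vartheta/6)\ln c$. By Markov's inequality, this happens together with all the $E_j$ with probability at most $400/(A\vartheta)<\rho/2$. So, with probability at least $1-\rho-o(1)$, we have $Y_t>\delta t$ for some $t\in[t_0,t_2]$.

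*Persistence.* We claim that w.h.p., for all $t_0\le t\le c/2$, the bound $Y_t\ge\delta t/4$ implies $Y_{2t}\ge\delta t/2$. Iterating this claim and using the monotonicity of $Y_t$ proves the lemma.

Suppose instead that $Y_t\ge\delta t/4$ and $Y_{2t}<\delta t/2$. A nonempty word of $T_i\cap D_i$ is a phrase that meets the edited block, has a stray occurrence in $x$, or starts at a synchronized time. By Lemma 3(b),
$$|T_i\setminus D_i|\ge Y_i-o(t)\ge\delta t/4-o(t)\qquad(t\le i<2t).$$
The set $T_i\setminus D_i$ is closed under taking descendants in $T_i$. So at least this many external words have their parent outside $D_i$. A plain block of this kind destroys synchronization.

At least $t/2$ times in $[t,2t)$ are synchronized. By (3), synchronization is lost at least $\delta t/16-o(t)$ times in this interval. By Lemma 6 and (3), it is regained at most $\delta t/20+o(t)$ times. These two counts differ by at most one, which is a contradiction. ∎

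## Appendix D: The Lower Bound

Fix $\rho>0$. We work on the events of Lemmas 9 and 3(d), whose intersection has probability at least $1-2\rho-o(1)$. The next lemma shows that the parser always has a chance of falling far behind.

**Lemma 10.** *There is $C_0=C_0(\delta)$ such that, for fixed $\eta>0$ and $J\ge1$, the following holds on these events, apart from probability $o(1)$. For every $\eta c\le t<c$ and every $\pi\in\{0,1\}^J$, at least $e^{-C_0J^2}t$ words $w\in\partial T_t$ end in $\pi$ and satisfy $s_tw^{(J)}\notin D_t$.*

*Proof.* The *color* of step $i$ is the last letter of $s_{i-1}$, or $\varnothing$ if that word is empty. Fix one of the three colors, and *mark* the steps of the other two colors. Whether step $i$ is marked is determined at time $i-1$.

For $t\ge t_2$, at least $\delta't$ steps up to $t$ are marked, where $\delta'=\delta/9$. For the color $\varnothing$, this is Lemma 9. For the other colors, it suffices that each letter ends at least $t/5$ words of $T_t$. If some letter did not, then at each step after $t/2$ it would end at least a $3/5-o(1)$ share of the external words, contradicting (3).

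Call a nonempty $v\in T_t$ *untouched* at time $t$ if there is no unmarked $i\le t$ for which $v$ is a prefix of $w_i\cdots w_t$. For $1\le j\le J$, let $V_j(t)$ count the untouched $v$ whose subtree in $T_t$ is exactly the path
$$v,\ v\pi_1,\ \dots,\ v\pi_1\cdots\pi_{j-1}.$$
Let $V_0(t)$ be the number of marked steps up to $t$. We claim that
$$\mathbb E_tV_j(t+1)-V_j(t)\ge\frac{\mathbf 1[t+1\text{ marked}]\,V_{j-1}(t)-(j+1)V_j(t)}{t+2}.\tag{7}$$

For $v\in T_t$, the word $w_i\cdots w_t$ cannot be a proper prefix of $v$. Otherwise $w_i$ would be an ancestor of $v$, so $v$ would be one of the later blocks of that word. Hence an untouched $v\in T_t$ can become touched only at an unmarked step whose block extends $v$. A path counted by $V_j$ is therefore lost only if the next block is one of its $j+1$ external words.

For $j\ge2$, a marked step can extend any path counted by $V_{j-1}$. For $j=1$, a block added at a marked step is touched only if it is a prefix of the periodic word $(w_i\cdots w_t)^\infty$ for some unmarked $i\le t$. Each $i$ excludes one external word, leaving at least $V_0(t)$ choices. This proves (7).

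Put $\omega_t=(t+1)t\cdots(t+1-j)/c^{j+1}$, so that $\omega_{t+1}(1-\frac{j+1}{t+2})=\omega_t$. The process $\omega_tV_j(t)$ has bounded increments. By (3) and (7),
$$\omega_tV_j(t)\ge\sum_{\substack{j\le i<t\\ i+1\text{ marked}}}\frac{\omega_{i+1}V_{j-1}(i)}{i+2}-o(c).$$
At least $\delta't/2$ marked steps lie in $(\delta't/2,t]$. By induction on $j$, for every fixed $\eta>0$,
$$V_j(t)\ge q_jt\quad(t\ge\eta c),\qquad q_0=\delta',\quad q_j=(\delta'/3)^{j+2}q_{j-1}.$$
In particular $q_J\ge e^{-O(J^2)}$. This holds simultaneously for the finitely many colors and patterns $\pi$.

Now take the color of step $t+1$, and let $v$ be counted by $V_J(t)$. If $s_tv\in D_t$, then $s_tv$ is a phrase. Either it meets the edited block, or its final part $v$ is a stray occurrence in $x$, or that part begins at a block $i\le t$ with $s_{i-1}=s_t$. In the last case, $i$ is unmarked and $v$ is touched, which is impossible. The first two cases account for $o(c)$ words $v$. For the others, take $w=v\pi$. ∎

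*Proof of Theorem 1(b).* Fix $\eta>0$, and fix $\varepsilon>0$ small enough that $\varepsilon L\le G/200$. Consider a time $\eta c\le t<c$. By Lemma 4,
$$|D_t|\le(1+o(1))t\le2c.$$
Let $\mu_t$ be the number of words of $D_t$ with prefix $s_t$, and put
$$y_t=\log(c/\mu_t)\le L.$$
This quantity plays the role of the pending length in Section III-C.

Write $y=y_t$, $w=w_{t+1}$ and $k=k_{t+1}$. If $k\ge1$, let $g$ be the number of letters of $w$ that follow the first phrase ending in it. If $k=0$, put $g=-1$. For $0\le j\le|w|$, we have $g<j$ exactly when $s_tw^{(j)}\in D_t$. Hence, for $j\ge1$,
$$\#\{w\in\partial T_t: g<j\le|w|,\ \sigma(w^{(j)})\le M\}\le2\mu_tM=2cM2^{-y}.\tag{8}$$

Call a word *$f$-heavy* if it is a prefix of more than $c2^{-f}$ words of $D_t$. At most $2^{f+1}$ words of each length are $f$-heavy. By Lemma 3(d) and the Cauchy–Schwarz inequality, the number of nodes with an $f$-heavy suffix of length $r$ is
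$$O\big(c\,r\,2^{(f-\min(r,L))/2}\big).\tag{9}$$
If $k=1$, then $s_{t+1}$ is the suffix of $w$ of length $g$. If this suffix is not $f$-heavy and $f\le L$, then $y_{t+1}\ge f-1$.

Apply (9) with $f=(1-\varepsilon)\min(r,L)$, and sum over $j\le r\le H$. For all but $O(c2^{-\varepsilon\min(j,L)/3})$ choices of $w$, we obtain
$$k=1\text{ and }g\ge j\quad\Longrightarrow\quad y_{t+1}\ge(1-\varepsilon)\min(j,L)-1.\tag{10}$$

*The potential.* Put $\bar y=L-G/100$. We will choose large constants $R$ and then $B$. Let $\hat y$ be $y$ clipped to $[R,\bar y]$, and define
$$\phi(y)=\ln\hat y-\frac B{\hat y}+\frac{100\hat y}{G},\qquad\Lambda=\phi(\bar y)-\phi(R)+4.$$
The function $\phi$ is nondecreasing, and $\Lambda=\ln L+O(1)$. Put
$$Z_{t+1}=\Lambda\big(\min(k,2)-1\big)+\phi(y_{t+1})-\phi(y_t),$$
so that $|Z_{t+1}|\le2\Lambda$.

If $k\ge2$, then $Z_{t+1}\ge4+\phi(\bar y)-\phi(y)$. This exceeds by at least 4 any value possible when $k=1$.

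If $k=0$, then $s_{t+1}=s_tw$. Different external words $w$ give disjoint subtrees of $D_t$, so $y_{t+1}\ge\bar y$ for all but $2c2^{-G/100}$ choices. These exceptions contribute $o(1)$ to $\mathbb E_tZ_{t+1}$. Outside them, for every value of $k$,
$$Z_{t+1}\ge-4-\big(\phi(y)-\phi(R)\big).\tag{11}$$

We show in three cases that
$$\mathbb E_tZ_{t+1}\ge\ln(\lambda-6\varepsilon)-\varepsilon-o(1).\tag{12}$$

*Case 1: $R<y\le G/2$.* Take $j=\lfloor(\lambda-4\varepsilon)y\rfloor\le G$. By Lemma 2, all but $O(ce^{-aj})$ nodes satisfy
$$\sigma(w^{(j)})\le e^{(1/2+\varepsilon)j}\le2^ye^{-\varepsilon y/2}.$$
We now use (8) and (10), with $R$ large. Outside a set of choices of probability at most $C_1e^{-a_1y}$, either $k\ge2$, or $k=1$ and $y_{t+1}\ge(\lambda-6\varepsilon)y$. The positive constants $C_1$ and $a_1$ do not depend on $R$ or $B$.

Since $\lambda-6\varepsilon\ge5/4$, these good choices give $Z_{t+1}\ge\ln(\lambda-6\varepsilon)+B/(5y)$. By (11), the other choices give $Z_{t+1}\ge-(54+\ln y+B)$. Thus
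$$\mathbb E_tZ_{t+1}\ge\ln(\lambda-6\varepsilon)+\frac B{5y}-C_1e^{-a_1y}(55+\ln y+2B)-o(1).$$
Choose $R$ so large that $2C_1e^{-a_1y}\le1/(5y)$ and $C_1e^{-a_1y}(55+\ln y)\le\varepsilon$ for all $y\ge R$. Then (12) holds for every $B\ge0$.

*Case 2: $y\le R$.* Put $f=2R+1$, and take $J$ large enough that $2^{f+1}J^3<2^J$. Some $\pi\in\{0,1\}^J$ is then a suffix of no $f$-heavy word of length below $J^3$.

By (9), only $O(c2^{R-J^3/3})+o(c)$ nodes have an $f$-heavy suffix of length at least $J^3$. For large fixed $J$, this is less than half the number of words supplied by Lemma 10. The remaining words from that lemma have $g\ge J$, and no $f$-heavy suffix of length at least $J$.

So, with probability at least some constant $q>0$, either $k\ge2$, or $k=1$ and $y_{t+1}\ge2R$. These choices give $Z_{t+1}\ge B/(2R)$. By (11), the others give $Z_{t+1}\ge-4$. Taking $B=10R/q$ yields $\mathbb E_tZ_{t+1}\ge1-o(1)$.

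*Case 3: $y>G/2$.* Take $j=\lfloor y+G/20\rfloor$. Every regular $w$ has $|w|\ge j$ and $\sigma(w^{(j)})\le2^{y-G/20}$. We use (8) and (10). Outside probability $c^{-\Omega(1)}$, we have $g\ge j$, and if $k=1$ then
$$y_{t+1}\ge\min(y+G/25,\ \bar y).$$
If $y\le L-G/50$, these choices give $Z_{t+1}\ge1$, and (12) follows.

If $y>L-G/50$, they give $Z_{t+1}\ge0$ and $g>r_1$. We claim that $k\ge2$ with probability at least $1/3-o(1)$. Since $Z_{t+1}\ge4$ in that event, this proves (12).

When $k=1$, the suffix $s_{t+1}$ lies in $D_t$ or equals the phrase just added. In the latter case $w=vs_tv$ with $s_tv\in\partial D_t$, which allows only $\mu_t+1=o(c)$ choices.

Let $W$ be the set of $w\in\partial T_t$ that have a suffix of length greater than $r_1$ in $D_t$, and for which neither $w$ nor its parent lies in $X$. The words of $W$ and their parents are at least $3|W|/2$ distinct nodes. Each has a suffix of length at least $r_1$ in $D_t$. These suffixes are distinct, by the definition of $X$. Hence
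$$3|W|/2\le|D_t|\le(1+o(1))t,$$
which proves the claim.

*Summation.* Sum (12) over $\eta c\le t<c$ and apply (3). The potential telescopes, giving
$$\sum_{\eta c\le t<c}(k_{t+1}-1)\ge\big((1-\eta)(\ln(\lambda-6\varepsilon)-\varepsilon)-o(1)\big)\frac c{\ln L}.$$
By Lemma 5, the earlier blocks contribute at least $-c^{1-\gamma/4}$ to $\sum(k_t-1)$. Since $\eta$, $\varepsilon$ and $\rho$ are arbitrary, w.h.p.
$$m(x')\ge m(x)\left(1+\frac{\kappa-o(1)}{\ln\ln n}\right).$$
The same lower bound follows for $K=m\log m$. Together with part (a), this proves the theorem. ∎
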